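# Optimizing Partial Area Under the Top-k Curve Consistently: Sharp Conditions and Regret Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partial area under the top-$k$ curve (AUTKC) averages the top-$k$ errors over $k\le K$. Its standard surrogate applies a margin loss $\ell$ to the $K+1$ largest of $C$ scores, and is stated to be consistent whenever $\ell$ is bounded, differentiable and strictly decreasing. In this paper, we show that this statement fails for every $C\ge K+2$, and we replace it with a sharp one. Give the last term a weight $w$. Consistency then requires $C-K\le w\kappa(\ell)$, where $\kappa(\ell)$ measures the asymmetry of $\ell$. This condition is also sufficient for the usual smooth convex, sigmoid and ramp losses. For smooth convex losses, we further characterize all consistent rank weights and compute the worst excess risk of the standard surrogate, which equals $1/2$ when $C\ge2K+1$. Finally, we prove (1) a linear regret bound with the optimal constant, and (2) a square-root regret bound that needs no convexity and depends on neither $C$ nor $K$.

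## 1 Introduction

When many classes overlap in meaning, a classifier is usually judged by a short list of predictions. The top-$k$ error ignores the order inside this list. To account for the order, Wang et al. [1] introduced AUTKC and proposed to minimize

$$\frac1K\sum_{k=1}^{K+1}\ell\big(s_y-s_{[k]}\big),\tag{1}$$

where $s_y$ is the score of the annotated label and $s_{[k]}$ is the $k$-th largest score. Their main guarantee [1, Thm. 4] states that (1) is Fisher consistent for every bounded, differentiable, strictly decreasing $\ell$.

Two challenges remain. **(C1)** In (1), one term stands for all $C-K$ labels outside the list. Sec. 3.2 shows that these labels can jointly erase the ranking, so the stated condition is not sufficient. **(C2)** Consistency is asymptotic, so it does not convert a bound on the surrogate risk into a bound on AUTKC.

For **(C1)**, Sec. 5 determines how the loss, the weights and the number of classes must be related. The answer gives two repairs, both reading the same scores as (1): multiply the last term by $C-K$, or use a sigmoid shifted by at least $\log(C-K)$. For **(C2)**, Sec. 6 proves regret bounds for both repairs.

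Our contributions are as follows:

- **Sharp conditions:** necessary and sufficient conditions for consistency, covering the usual losses, all $C>K$, and general rank weights.
- **Exact cost of inconsistency:** the worst excess AUTKC risk left after minimizing (1).
- **Quantitative guarantees:** an optimal linear regret bound, a square-root bound free of $C$ and $K$, and a finite-sample bound on AUTKC itself.

## 2 Related Work

### 2.1 Top-k Optimization

Yang and Koyejo [3] and Finocchiaro et al. [4] showed that several convex top-$k$ hinge losses are inconsistent because tied scores can be optimal. Consistent convex losses with linear regret bounds can be built by other constructions [4], [6]. Cortes et al. [5] bound the top-$k$ regret by $k\psi^{-1}(\epsilon)$, where $\epsilon$ is the regret of a comp-sum loss. Averaged over $k\le K$, their bounds have order $K\sqrt\epsilon$ for the sum-exponential loss and $KC\epsilon$ for the mean absolute error. A multi-label extension of [1] appears in [2], again with a sufficient condition that does not involve $C$.

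Compared with these works, we study objective (1) and its reweightings, and obtain regret constants that do not grow with $C$ or $K$.

### 2.2 Rank-Weighted Pairwise Losses

Rank weights go back to Usunier et al. [7]. Reddi et al. [8, Thm. 4] give a sufficient condition for top-$k$ calibration that compares the $k$-th probability with a weighted tail. The sufficiency half of our Thm. 2 is its AUTKC analogue. The first-order argument behind it is due to Zhang [9], and Wang and Scott [10] treated diverging scores for equal weights.

Compared with these results, we also prove necessity, without assuming convexity, and we give rates. Our merging argument borrows the idea of pooling adjacent violators [13].

### 2.3 Truncated Losses

For top-1 classification, Wu and Liu [11] showed that a truncated margin loss is consistent if it can fall at least $C-1$ times as far as it can rise. They also showed necessity for truncated convex losses. Thus the case $K=w=1$ of our threshold is essentially theirs. Awasthi et al. [12] proved a linear top-1 bound for the $\rho$-margin loss.

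Compared with the top-1 case, AUTKC requires $K$ interacting gaps to stay open. Thm. 1(d) shows that the top-1 criterion does not extend to all losses.

## 3 Preliminaries

### 3.1 The AUTKC Metric

Let $1\le K<C$ and $r:=C-K$. Let $\eta=\eta(x)$ be the vector of conditional label probabilities. A score vector $s\in\mathbb R^C$ ranks the labels. As in the population-level assumption of [1], ties are broken against $\eta$. If $q_k$ is the probability of the label ranked $k$-th, the conditional top-$k$ and AUTKC regrets are

$$D_k:=\sum_{i\le k}(\eta_{[i]}-q_i)\ge0,\qquad \Delta(s,\eta):=\frac1K\sum_{k\le K}D_k .$$

The excess AUTKC risk of a score function $f$ is $\mathrm{Reg}(f):=\mathbb E\,\Delta(f(x),\eta(x))$. We write $\mathrm{Reg}^\ell(f)$ for its surrogate risk minus the infimum over all measurable functions.

**Definition 1 (Consistency).** A surrogate is *calibrated at $\eta$* if $\Delta(s_n,\eta)\to0$ along every minimizing sequence of its conditional risk. It is *consistent* if $\mathrm{Reg}^\ell(f_n)\to0$ implies $\mathrm{Reg}(f_n)\to0$ for every distribution in which each $\eta(x)$ has distinct entries.

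The restriction to distinct entries follows [1]. Our regret bounds do not need it. Our counterexamples use scores without ties, so they apply under any tie-breaking rule.

### 3.2 Motivation

Take $C=3$, $K=1$, $\eta=(0.4,0.35,0.25)$ and $\ell(t)=1/(1+e^t)$. This loss satisfies all hypotheses of [1, Thm. 4]. Let $t=s_{[1]}-s_{[2]}$. Raising the third score to the second cannot increase (1), so the conditional risk is at least

$$\tfrac12+q_1\ell(t)+(1-q_1)\ell(-t)=1+(1-2q_1)\big(\tfrac12-\ell(t)\big)\ge1 .$$

The scores $(0,\epsilon,2\epsilon)$ approach this value as $\epsilon\downarrow0$, yet their AUTKC regret is always $0.15$.

The proof in [1] sets partial derivatives to zero at a minimizer. However, the risk need not be differentiable when $s_{[K+1]}=s_{[K+2]}$. This raises the question:

> **(Q1)** *When is the surrogate consistent?*

## 4 Roadmap for Consistent AUTKC Optimization

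We allow rank weights $\theta\in[0,\infty)^C$ with $\theta_1>0$:

$$L_\theta(s,y):=\frac1K\sum_{k=1}^C\theta_k\,\ell(s_y-s_{[k]}).$$

The main case has a single weight $w>0$:

$$L^w(s,y):=\frac1K\Big[\sum_{k=1}^K\ell(s_y-s_{[k]})+w\,\ell(s_y-s_{[K+1]})\Big].$$

Objective (1) is $L^1$. Throughout, $\ell:\mathbb R\to[0,\infty)$ is continuous and non-increasing. For $t\ge0$, put

$$g(t):=\ell(0)-\ell(t),\qquad h(t):=\ell(-t)-\ell(0).$$

These are the reward for a correct margin and the penalty for a wrong one.

**Definition 2 (Asymmetry).** The *asymmetry* $\kappa(\ell)$ is the smallest $\kappa\ge1$ with $g\le\kappa h$, or $\infty$ if there is none. The loss is

- *regular* if it is differentiable and $\ell'(0)<0$;
- *saturating* if it is bounded and the limits $a:=g(\infty)$, $b:=h(\infty)$ satisfy $a>0$, $a\ge b$ and $bg\le ah$.

A saturating loss has $\kappa=a/b$. A regular loss has $\kappa=\sup g/h<\infty$, because $g/h\to1$ at zero, $g$ is bounded, and $h$ is positive and non-decreasing on $(0,\infty)$.

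| Loss | Type | $\kappa$ |
|---|---|---|
| Exponential, logit, squared hinge, any regular convex loss | regular | $1$ |
| Shifted sigmoid $\ell_\alpha(t)=1/(1+e^{t-\alpha})$, $\alpha\ge0$ | regular, saturating | $e^\alpha$ |
| Ramp $\min\{1+b,(1-t)_+\}$, $0\le b\le1$ | saturating | $1/b$ |

The second row follows from $g(t)/h(t)=(e^{t+\alpha}+1)/(e^t+e^\alpha)$.

## 5 Surrogate Risk Minimization for AUTKC

### 5.1 The Consistency Threshold

The following theorem answers **(Q1)**. Its proof is in Appendix B.1.

**Theorem 1.** *Let $1\le K<C$ and $w>0$.*

*(a) If $L^w$ is consistent, then $C-K\le w\,\kappa(\ell)$.*

*(b) If $C-K\le w$, then $L^w$ is consistent for every regular $\ell$, bounded or not.*

*(c) Suppose that $\ell$ is saturating, or that $\ell$ is regular and either $\kappa(\ell)=1$ or $K=1$. Then*

$$L^w\text{ is consistent}\iff C-K\le w\,\kappa(\ell).$$

*(d) If $K\ge2$ and $w<C-K$, there are bounded losses with $\ell'<0$ and arbitrarily large $\kappa(\ell)$ for which $L^w$ is inconsistent.*

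**Corollary 1.** *For objective (1):*

- *Every regular loss is inconsistent once $C>K+\kappa(\ell)$.*
- *The exponential, logit, squared hinge and sigmoid losses are consistent if and only if $C=K+1$.*
- *The shifted sigmoid $\ell_\alpha$ is consistent if and only if $\alpha\ge\log(C-K)$.*

**Remark 1.** By (a) and (b), $C-K$ is the smallest weight that makes all regular losses consistent. For losses outside (c), the theorem does not decide the range $w<C-K\le w\kappa$. No criterion based on $\kappa$ alone can do so: a loss from (d) fails there, while the shifted sigmoid with the same $\kappa$ succeeds.

### 5.2 General Rank Weights

We next treat arbitrary weights and individual distributions. For an index set $I$, write $\eta_I=\sum_{i\in I}\eta_i$ and $\theta_I=\sum_{i\in I}\theta_i$. Intervals of indices are written $[i,j]$ or $(i,j]$. See Appendix B.2 for the proof.

**Theorem 2.** *Let $\ell$ be regular with $\kappa(\ell)=1$. Then $L_\theta$ is calibrated at $\eta_1>\dots>\eta_C$ if and only if*

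$$\eta_k\,\theta_{(k,j]}>\theta_k\,\eta_{(k,j]}\qquad\text{for all }k\le K,\ k<j\le C.\tag{2}$$

*It is consistent if and only if*

$$\theta_{(k,j]}\ge(j-k)\,\theta_k\qquad\text{for all }k\le K,\ k<j\le C.\tag{3}$$

*Both conditions remain sufficient for every regular $\ell$.*

**Remark 2.** For objective (1), condition (2) reduces to $\eta_K>\eta_{K+1}+\dots+\eta_C$. The $K$-th label must outweigh the whole tail. Moreover, the only non-increasing weights satisfying (3) are constant.

### 5.3 The Cost of Inconsistency

The failure of (1) can be measured exactly. See Appendix B.3 for the proof.

**Theorem 3.** *Consider objective (1) with a regular $\ell$, and a distribution as in Def. 1. If $\mathrm{Reg}^\ell(f_n)\to0$, then*

$$\limsup_n\mathrm{Reg}(f_n)\le E(C,K):=\frac1{K(K+1)}\sum_{k=1}^K\min\{k,\,C-K-1\}.$$

*If $\kappa(\ell)=1$, no smaller constant is valid, even for softmax-normalized scores.*

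**Remark 3.** We have $E(C,K)=1/2$ for all $C\ge2K+1$. The square loss equals the squared hinge loss on $[-1,1]$. Hence the bounded-output statements [1, Prop. 1 and Cor. 1] also fail for every $C\ge K+2$.

## 6 Regret and Generalization Analysis

We now turn to **(C2)**:

> **(Q2)** *How does the AUTKC regret scale with the surrogate regret?*

### 6.1 Optimal Linear Bound

For saturating losses, a linear bound holds whenever consistency does, including at the threshold. See Appendix C.1 for the proof.

**Theorem 4.** *Let $\ell$ be saturating with $C-K\le w\kappa(\ell)$. Put $\gamma^*=wa-(r-1)b$ if $K=1$, and $\gamma^*=\min\{a,\ wa-(r-1)b\}$ if $K\ge2$. Then $\gamma^*>0$, and $L^w$ satisfies*

$$\gamma^*\,\mathrm{Reg}(f)\le\mathrm{Reg}^\ell(f)$$

*for every distribution and every $f$. For each such $\ell,w,C,K$, no larger constant is valid.*

For example, take objective (1) with $\ell_\alpha$ and $\alpha=\log(2r)$. Then $\gamma^*=(r+1)/(2r+1)$, so $\mathrm{Reg}(f)\le2\,\mathrm{Reg}^\ell(f)$. The surrogate takes values in $[0,2]$, so no dependence on $C$ is hidden in its scale.

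### 6.2 Square-Root Bound Without Convexity

The next result covers the reweighted objective, including unbounded losses. See Appendix C.2 for the proof.

**Theorem 5.** *Suppose that $\ell'<0$ everywhere, $\log(-\ell')$ is $\beta$-Lipschitz, and $w\ge C-K$. Then $L^w$ satisfies*

$$\mathrm{Reg}(f)\le\sqrt{\frac{12\beta}{|\ell'(0)|}\,\mathrm{Reg}^\ell(f)}$$

*for every distribution and every $f$.*

**Proof Sketch.** We move probability toward labels that the scores rank too high. This cannot increase the surrogate risk of those scores. While the ranking is still wrong, some such move raises the optimal surrogate risk at a rate proportional to the remaining AUTKC regret.

**Remark 4.** The factor under the root is $12$ for the exponential loss and $24$ for the logit loss. The exponent is optimal: for $C=2$, $w=1$ and the exponential loss, tied scores have surrogate regret $1-\sqrt{1-\Delta^2}$. Unlike the shifted sigmoid, this repair increases the total weight of the loss to $1+w/K$.

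### 6.3 Generalization Bound

Let $\mathcal F=\{f_v\}$ be parameterized by the unit ball of a norm on $\mathbb R^W$, with $\|f_v(x)-f_{v'}(x)\|_\infty\le B\|v-v'\|$. This is the property of convolutional networks used in [1], following [14]. A standard covering argument, given in Appendix C.3, combines with Thm. 4 as follows.

**Corollary 2.** *Let $\ell$ be saturating, $L_\ell$-Lipschitz and $[0,1]$-valued, with $\kappa(\ell)\ge C-K$. Let $\hat f$ minimize the empirical version of (1) over $\mathcal F$ on $n$ i.i.d. samples. With probability at least $1-\delta$,*

$$\gamma^*\,\mathrm{Reg}(\hat f)\le\inf_{f\in\mathcal F}\mathrm{Reg}^\ell(f)+\frac{4+\sqrt{8W\log(1+8L_\ell B\sqrt n)+8\log(2/\delta)}}{\sqrt n}.$$

The bound in [1, Thm. 7] concerns only the surrogate risk and contains a factor $\sqrt{C/K}$. Cor. 2 bounds the AUTKC regret and has no such factor.

## 7 Conclusion

Consistency of the AUTKC surrogate depends on the number of labels outside the list. For the usual losses, the exact condition is $C-K\le w\kappa(\ell)$. Reweighting one term or shifting the sigmoid meets this condition and yields regret bounds free of $C$ and $K$. Both repaired objectives are in general non-convex in the scores. We have not studied their optimization or their empirical performance.

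## Appendix A: Structure of the Conditional Risk

Let $R(s,\eta):=K\sum_y\eta_yL_\theta(s,y)$ and $H(\eta):=\inf_sR(s,\eta)$. As an infimum of linear functions, $H$ is concave and upper semicontinuous.

**Reduction to one point.** By continuity, the infimum may be taken over rational $s$. Measurable near-minimizers therefore exist, and

$$K\,\mathrm{Reg}^\ell(f)=\mathbb E\big[R(f(x),\eta(x))-H(\eta(x))\big].$$

If $\mathrm{Reg}^\ell(f_n)\to0$, every subsequence has a further subsequence that is conditionally minimizing almost everywhere. Since $\Delta\le1$, the reverse Fatou lemma applies. Thus a bound $\limsup\Delta\le e$ for all conditional minimizing sequences gives $\limsup\mathrm{Reg}(f_n)\le e$. Conversely, one may take $\eta(x)$ constant. Hence consistency is equivalent to calibration at all $\eta$ with distinct entries.

**Gaps.** Describe sorted scores $u_1\ge\dots\ge u_C$ by their gaps $t_k=u_k-u_{k+1}$, and put

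$$F_i:=\sum_l\theta_l\,\ell(u_i-u_l),\qquad\Psi(t):=\sum_i\eta_iF_i .$$

Dropping terms with coefficient zero, these extend to continuous maps $[0,\infty]^{C-1}\to[0,\infty]$. A *minimizer* means a minimizer of $\Psi$ on this compact cube.

If $\eta$ is sorted and $s$ has gaps $t$, summation by parts gives

$$R(s,\eta)=\Psi(t)+\sum_{k<C}D_k(F_{k+1}-F_k),\qquad F_{k+1}-F_k\ge\theta_kh(t_k).\tag{4}$$

In particular, $H(\eta)=\min\Psi$. For $L^w$, raising $u_{K+2},\dots,u_C$ to $u_{K+1}$ increases no $F_i$. We call this *tying the tail*, and write $\tau:=\eta_{(K,C]}$.

**Lemma 1.** *Let $\eta_1>\dots>\eta_C$.*

*(i) If a minimizer has $t_k=0$ for some $k\le K$, calibration fails at $\eta$.*

*(ii) Let $\ell$ be regular. Suppose a minimizing sequence has a fixed ranking and its gaps converge to $t$. Then $t$ is a minimizer, and $t_k=0$ whenever $D_k\theta_k>0$.*

*Proof.* For (i), approximate $t$ by finite positive gaps and exchange the scores of labels $k$ and $k+1$. Since $\eta_k>0$, we have $F_k=F_{k+1}<\infty$ at $t$. The cost of the exchange therefore tends to zero, while $\Delta=(\eta_k-\eta_{k+1})/K>0$. Part (ii) follows from (4), because $h>0$ on $(0,\infty)$. ∎

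Every sequence has a subsequence with a fixed ranking and convergent gaps. So for regular $\ell$, calibration follows if $\theta_1,\dots,\theta_K>0$ and every minimizer has $t_1,\dots,t_K>0$.

**Lemma 2 (Splitting).** *Let $\ell$ be regular and $p:=-\ell'$. Let $[i,j]$ be a maximal block of equal scores in a minimizer. Put*

$$P:=\sum_l\theta_l\,p(u_i-u_l),\qquad Q:=\sum_l\eta_l\,p(u_l-u_i),$$

*summing over all $l$ at finite distance from the block, including the block itself. Then $\eta_iP\le\theta_iQ$, and $\eta_JP\ge\theta_JQ$ for every final segment $J$ of $[i,j]$. If $\theta_i>0$, it follows that*

$$\eta_i\,\theta_{(i,j]}\le\theta_i\,\eta_{(i,j]}.\tag{5}$$

*The masses $\eta_l$ need not be sorted here.*

*Proof.* Shift a subset $S$ of the block by $\epsilon$. Terms at infinite distance do not change. The derivative of $\Psi$ at $\epsilon=0$ is $-\eta_SP+\theta_SQ$, in which the contributions of pairs inside $S$ cancel. Raising $\{i\}$ slightly preserves the order, and so does lowering $J$ slightly. This gives the two inequalities. Finally, $P\ge\theta_ip(0)>0$ yields (5). ∎

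**Lemma 3 (Merging).** *Let $u$ be finite, sorted, and constant on each of two adjacent intervals $I<J$. Suppose $\kappa=\kappa(\ell)<\infty$ and $\kappa\,\eta_I\theta_J\le\eta_J\theta_I$. Then at least one of the following does not increase $\Psi$: lowering $I$ to the level of $J$, or raising $J$ to the level of $I$.*

*Proof.* Let $x\ge z$ be the two levels, and put

$$A:=\sum_{l\notin I\cup J}\theta_l[\ell(z-u_l)-\ell(x-u_l)]\ge0,\qquad A':=\sum_{l\notin I\cup J}\eta_l[\ell(u_l-x)-\ell(u_l-z)],$$

$$v:=\eta_I\theta_J\,g(x-z)-\eta_J\theta_I\,h(x-z).$$

The two operations change $\Psi$ by $d_1=\eta_IA-\theta_IA'+v$ and $d_2=-\eta_JA+\theta_JA'+v$. Hence

$$\theta_Jd_1+\theta_Id_2=(\eta_I\theta_J-\eta_J\theta_I)A+(\theta_I+\theta_J)v.\tag{6}$$

The hypothesis gives $v\le0$ and makes (6) nonpositive. This proves the lemma unless $\theta_I=\theta_J=0$, and in that case $d_2\le0$ directly. ∎

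**Lemma 4 (Pooling).** *Let $\kappa(\ell)=1$ and $\lambda\ge0$. Suppose that $\eta_{[k,j]}\ge\lambda\theta_{[k,j]}$, and that $\eta_I\le\lambda\theta_I$ for every proper initial segment $I$ of $[k,j]$. Then some minimizer is constant on $[k,j]$.*

*Proof.* Start with any finite sorted $u$, and partition $[k,j]$ into singletons. As long as there are at least two parts, the first satisfies $\eta_I\le\lambda\theta_I$ and the last satisfies $\eta_J\ge\lambda\theta_J$. Some adjacent parts $I<J$ therefore satisfy these two inequalities. Then $\eta_I\theta_J\le\lambda\theta_I\theta_J\le\eta_J\theta_I$, and Lemma 3 merges them. Repeat until one part remains. Apply this procedure to a minimizing sequence and take a convergent subsequence. ∎

## Appendix B: Consistency Analysis

### B.1 The Consistency Threshold (Proof of Thm. 1)

We use Thms. 2 and 4, whose proofs do not depend on this one.

**(a)** Suppose $r>w\kappa$. Choose a strictly decreasing $\eta$ so close to uniform that $\tau\ge w\kappa\eta_K$. In a sorted minimizing sequence, tie the tail and apply Lemma 3 with $I=\{K\}$ and $J=(K,C]$. A limit point is a minimizer with $t_K=0$. Lemma 1(i) gives inconsistency.

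**(b)** If $w\ge r$, the weights of $L^w$ satisfy (3), so Thm. 2 applies.

**(c)** Necessity is (a). Sufficiency follows from Thm. 4 for saturating losses, and from (b) for regular losses with $\kappa=1$.

It remains to treat regular $\ell$ with $K=1$. For strictly decreasing $\eta$, we have $\tau<r\eta_1\le w\kappa\eta_1$. Hence $w\eta_1g(t)>\tau h(t)$ for some $t>0$, and $u=(t,0,\dots,0)$ has $\Psi<(1+w)\ell(0)$. On the other hand, $t_1=0$ forces $F_i\ge(1+w)\ell(0)$ for all $i$. Thus every minimizer has $t_1>0$.

**(d)** Start with $\ell(t)=e^{-t}+M\ell_\alpha(t)$. Its ratio $g/h$ can be made arbitrarily large at some finite point by choosing $\alpha$ large and then $M$ large. Also $g(t)\le(1+M)t$.

Since $K\ge2$ and $w<r$, we can fix positive numbers $\eta'_2>\dots>\eta'_C$ with sum one and $\tau':=\eta'_{(K,C]}>w\eta'_K$. Let $\eta=(1-\epsilon,\epsilon\eta')$, and take a minimizer with a tied tail. Its gaps are finite because $\ell(-\infty)=\infty$.

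Sending the first score far above the others shows that $\limsup_{\epsilon\to0}H(\eta)\le\ell(0)$. Since $\Psi\ge(1-\epsilon)[\ell(0)+\ell(t_1)]$, it follows that $t_1\to\infty$ as $\epsilon\to0$.

Use identity (6) with $I=\{K\}$ and $J=(K,C]$. The index $l=1$ gives $A\ge e^{t_1}t_K$, so (6) is at most

$$\epsilon\,t_K\big[-(\tau'-w\eta'_K)e^{t_1}+(1+w)w\eta'_K(1+M)\big].$$

This is nonpositive for small $\epsilon$. Hence some minimizer has $t_K=0$. Fix such an $\eta$.

Finally, for $t<-T$, replace $\ell(t)$ by $\ell(-T)+|\ell'(-T)|(1-e^{t+T})$. The new loss is bounded and has a negative derivative everywhere. For large $T$, it keeps the large value of $g/h$. If $u_1-u_C>T$, both losses give $\Psi\ge\eta_C\ell(-T)$, which exceeds $\Psi(0)$ for large $T$. Otherwise they give the same $\Psi$. The minimizers are therefore unchanged, and Lemma 1(i) applies. ∎

### B.2 General Rank Weights (Proof of Thm. 2)

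**Sufficiency of (2).** Taking $j=k+1$ shows inductively that $\theta_1,\dots,\theta_{K+1}>0$. If a minimizer had $t_k=0$ with $k\le K$, it would have a maximal block $[i,j]$ with $i\le K$ and $j>i$. Then (5) would contradict (2). This step uses only regularity.

**Necessity of (2).** Choose a violating pair $(k,j)$, first with $k$ minimal and then with $j$ minimal. The same induction gives $\theta_k>0$. The hypotheses of Lemma 4 hold on $[k,j]$ with $\lambda=\eta_k/\theta_k$. Some minimizer thus has $t_k=0$, and Lemma 1(i) applies.

**Condition (3).** If (3) holds, then $\theta_k>0$ for $k\le K$. For every strictly decreasing $\eta$,

$$\eta_k\theta_{(k,j]}\ge\theta_k(j-k)\eta_k>\theta_k\eta_{(k,j]},$$

which is (2). If (3) fails, then (2) fails for all strictly decreasing $\eta$ close enough to uniform. ∎

### B.3 The Cost of Inconsistency (Proof of Thm. 3)

**Upper bound.** It suffices to treat a sequence as in Lemma 1(ii), with limit $t$. If $t_1,\dots,t_K>0$, then $\Delta=0$.

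Otherwise, let $i\le K$ be the first index with $t_i=0$, and let $[i,j]$ be its maximal block. Since $\eta$ is strictly decreasing, (5) forces $j>K+1$. With $n:=K+2-i$ and $M:=\eta_{[i,C]}\le1$, it then gives $\eta_i\le M/n$.

For $k<i$ we have $D_k=0$, so the first $i-1$ labels are ranked correctly. The other $n+r-1$ labels have total mass $M$, and each has mass at most $M/n$. Any $k$ of them thus have mass between $(k-r+1)_+M/n$ and $kM/n$. Hence $D_{i-1+k}\le\min\{k,r-1\}/n$, and

$$K\Delta\le\frac1n\sum_{k=0}^{n-1}\min\{k,r-1\}.$$

The right side is non-decreasing in $n$, and $n\le K+1$. This gives $\Delta\le E(C,K)$.

**Sharpness.** For $r=1$ we have $E=0$, so let $r\ge2$. If $\eta_1\le1/(K+1)$, Lemma 4 applies to $[1,C]$ with $\lambda=1/(K+1)$. Constant scores are then optimal. Consequently, strictly reversed scores that converge to $(1/C,\dots,1/C)$ inside the open simplex form a minimizing sequence.

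Since $r\ge2$, such an $\eta$ can have distinct entries and be arbitrarily close to the uniform distribution on $K+1$ labels. In that limit, the reversed ranking has $D_k=\min\{k,r-1\}/(K+1)$ for $k\le K$. ∎

## Appendix C: Regret and Generalization Analysis

Throughout this appendix, $c_k:=(K+1-k)_+$, so that $K\Delta=\sum_kc_k(\eta_{[k]}-q_k)$.

### C.1 The Linear Bound (Proof of Thm. 4)

The hypothesis says $wa\ge rb$. Together with $wa>0$, it gives $\gamma^*>0$. Let $\eta$ be sorted. We prove the stronger inequality

$$R(s,\eta)-H(\eta)\ge a\sum_{k<K}D_k+\big(wa-(r-1)b\big)D_K.\tag{7}$$

**Step 1: Removing the scores.** For $x,z\ge0$, saturation gives

$$xg(t)-zh(t)\le\frac{g(t)}a(xa-zb)\le(xa-zb)_+ .$$

Tie the tail of $s$ and group the terms of $R$ in pairs. This yields $R(s,\eta)\ge(K+w)\ell(0)-U(q)$, where

$$U(q):=\sum_{i<k\le K}(aq_i-bq_k)_++\sum_{i\le K}\big(waq_i-b\,q_{(K,C]}\big)_+ .$$

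Next, rank the labels correctly, tie the tail, and send the first $K$ gaps to infinity. This yields $H(\eta)\le(K+w)\ell(0)-U(\eta)$. Here all positive parts in $U(\eta)$ can be dropped, because $a\ge b$ and $wa\ge rb$. The first bound and (4) show that equality holds. Therefore

$$R(s,\eta)-H(\eta)\ge U(\eta)-U(q).$$

**Step 2: Reduction to zero-one vectors.** Fix the ranking. On the cone of sorted nonnegative $\eta$, the functions $U(\eta)$ and $D_k$ are linear, while $U(q)$ is convex and positively homogeneous. So $U(\eta)-U(q)$ minus the right side of (7) is superadditive and positively homogeneous. It suffices to check that it is nonnegative on the generators $\eta=(1,\dots,1,0,\dots,0)$.

**Step 3: Counting.** If a zero-one vector $q$ has $j$ ones in its first $K$ positions and $e'\le r$ ones after them, then

$$U(q)=a\sum_kc_kq_k+(w-1)aj-b\Big[\binom j2+je'\Big].$$

Let $(m,e)$ be these two counts for $\eta$, and put $d:=D_K$. The counts for $q$ are $(m-d,e+d)$, so $e\le r-d$. Subtracting,

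$$U(\eta)-U(q)=a\sum_{k\le K}D_k+(w-1)ad-b\Big[\binom d2+de\Big].$$

For every integer $d\ge0$, the bracket is at most $d(r-1)$. This proves (7). Taking expectations gives the bound.

**Optimality.** First let $\eta$ be uniform on $C-1$ labels, and rank the label of probability zero $K$-th. Send $t_1,\dots,t_{K-1}$ to infinity and the other gaps to zero. Steps 1 and 3 become equalities in the limit, and among $D_1,\dots,D_K$ only $D_K$ is positive. So the constant cannot exceed $wa-(r-1)b$.

If $K\ge2$, also consider a point mass $\eta$ whose label is ranked second. Send $t_2$ to infinity and the other gaps to zero. Again both steps become equalities, and only $D_1$ is positive. So the constant cannot exceed $a$. ∎

### C.2 The Square-Root Bound (Proof of Thm. 5)

Put $p=-\ell'$ and $\rho:=p(0)/(2\beta)$. We first show that optimal scores keep the losses of unequal labels apart.

**Lemma 5 (Separation).** *Let $\xi$ be a positive probability vector, and let $\sigma(y)$ be the rank of $y$ in a decreasing ordering of $\xi$. Put $z_k=\xi_{[k]}$ for $k\le K$, and $z_{K+1}=\frac1w\sum_{k>K}\xi_{[k]}$. There are finite numbers $F_1,\dots,F_{K+1}$ such that*

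$$F_j-F_i\ge\rho\,\theta_{[i,j]}\,(1-z_j/z_i)\qquad(i<j\le K+1),\tag{8}$$

*and, for every probability vector $\zeta$,*

$$H(\xi)-H(\zeta)\ge\sum_y(\xi_y-\zeta_y)F_{\min\{\sigma(y),K+1\}}.\tag{9}$$

*Proof.* Tying the tail leaves $K+1$ positions, with weights $(1,\dots,1,w)$ and masses $\theta_kz_k$. Take a minimizer of this problem and its values $F_k$. They are finite because all masses are positive. Evaluating approximating scores under $\zeta$ gives (9).

Since $w\ge r$, the sequence $z$ is non-increasing. Apply Lemma 2 to the first and last members of the block containing $k$. It shows that $z_k=Q/P$, evaluated at that block.

Let $t=u_i-u_j$. If $t<\infty$, the sums defining $P$ and $Q$ at $i$ and at $j$ have the same index set. Corresponding terms differ by a factor of at most $e^{\beta t}$. Hence $z_j/z_i\ge e^{-2\beta t}$, which also holds when $t=\infty$.

From $p(x)\ge p(0)e^{-\beta|x|}$, both $g(x)$ and $h(x)$ are at least $2\rho(1-e^{-\beta x})$. Every summand of $F_j-F_i$ is nonnegative. For $l\in[i,j]$, the summand is $\theta_l$ times

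$$h(u_l-u_j)+g(u_i-u_l)\ge2\rho(1-e^{-\beta t})\ge\rho(1-e^{-2\beta t})\ge\rho(1-z_j/z_i).$$

Summing over $l\in[i,j]$ proves (8). ∎

Fix $s$ and $\eta$, and relabel so that the ranking of $s$ is $1,2,\dots,C$. Keep this ranking fixed, and write

$$\Delta(\xi):=\frac1K\sum_kc_k(\xi_{[k]}-\xi_k).$$

Assume for now that $\eta$ is positive. Let $\mathcal K$ be the compact set of probability vectors $\xi$ satisfying $\xi_{[1,k]}\ge\eta_{[1,k]}$ for all $k$ and $\min_y\xi_y\ge\min_y\eta_y$. Since $L^w(s,y)$ is non-decreasing in $y$, we have

$$R(s,\eta)\ge R(s,\xi)\ge H(\xi)\qquad(\xi\in\mathcal K).\tag{10}$$

Fix $0<\gamma<\rho/6$. By upper semicontinuity, some $\xi$ maximizes $H+\gamma K\Delta^2$ on $\mathcal K$. We will show that $\Delta(\xi)=0$, using the following notation.

- $\sigma$ is the rank function of $\xi$, with ties ordered by increasing index.
- $T$ is the set of its first $K$ labels, $\mu:=\xi_{[K]}$, and $\tau:=1-\xi_T$.
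- $j_0$ is the smallest index with $\xi_{j_0}<\mu$, or $C+1$ if there is none.
- $\delta_1:=\max\{1-\xi_j/\xi_i:\ j\le i<j_0\}$, or $0$ if $j_0=1$.
- If $T$ contains an index greater than $j_0$, put $\nu:=\max_{i>j_0}\xi_i\ge\mu$ and $\delta_2:=1-\tau/(w\nu)\ge0$. Otherwise put $\delta_2:=0$.

**Claim 1.** $\Delta(\xi)\le\delta:=\max\{\delta_1,\delta_2\}$.

Fix $k\le K$. Match the labels $i>k$ having $\sigma(i)\le k$ with the labels $j\le k$ having $\sigma(j)>k$. Then $D_k=\sum(\xi_i-\xi_j)$ over the matched pairs. Each pair has $j<i$, $\xi_j\le\xi_i$ and $i\in T$, so $i\ne j_0$. There are three types of pairs.

1. If $i<j_0$, then $\xi_i-\xi_j\le\delta_1\xi_i$.
2. If $i>j_0$ and $\xi_j\ge\mu$, then $\xi_j\ge\tau/w=(1-\delta_2)\nu\ge(1-\delta_2)\xi_i$. So $\xi_i-\xi_j\le\delta_2\xi_i$.
3. In the remaining pairs, $i>j_0$ and $j\notin T$. Their total contribution $x$ is at most $\sum_{l\notin T}(\nu-\xi_l)\le w\nu-\tau$. Hence $1-\delta_2\le\tau/(\tau+x)$, which gives $x\le\delta_2(\tau+x)\le\delta_2(\tau+\sum\xi_i)$, the sum being over these pairs.

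Adding the three types gives $D_k\le\delta(\tau+\xi_T)=\delta$. Averaging over $k$ proves the claim.

**Claim 2.** *If $\delta>0$, there is $\omega>0$ such that, for all small $\epsilon>0$, some $\xi'\in\mathcal K$ satisfies*

$$H(\xi')-H(\xi)\ge\epsilon\omega\rho\,(\delta-o(1)),\qquad K\big(\Delta(\xi)-\Delta(\xi')\big)\le3\epsilon\omega.\tag{11}$$

In both cases below, mass moves to a label with a smaller index and a strictly smaller probability. Thus $\xi'\in\mathcal K$ for small $\epsilon$.

*Case 1: $\delta=\delta_1$.* Choose $j<i<j_0$ attaining $\delta_1$, with $i-j$ minimal. Every $l$ with $j<l<i$ satisfies $\xi_j<\xi_l<\xi_i$, since otherwise a closer pair would attain $\delta_1$.

Obtain $\xi'$ by moving mass $\epsilon$ from $i$ to $j$. For all small $\epsilon$, one rank function $\sigma'$ sorts both $\xi'$ and $\xi$. Since $\xi_j\ge\mu$ and $j$ now precedes the labels formerly tied with it, $\sigma'(j)\le K$. The labels between $j$ and $i$ show that

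$$\omega:=\sigma'(j)-\sigma'(i)\ge i-j .$$

Lemma 5, applied at $\xi'$ with $\zeta=\xi$, gives the first inequality in (11). For the second,

$$K\big(\Delta(\xi)-\Delta(\xi')\big)=\epsilon\big[c_{\sigma'(i)}-c_{\sigma'(j)}+c_j-c_i\big]\le2\epsilon\omega .$$

*Case 2: $\delta=\delta_2$.* Let $I:=\{i>j_0:\xi_i=\nu\}$ and $n:=|I|$. Obtain $\xi'$ by moving mass $\epsilon/n$ from each label of $I$ to $j_0$. Under $\sigma$, the labels of $I$ come last among those of value $\nu$, and $j_0$ comes first among those of its value. So $\sigma$ also sorts $\xi'$, and $\sigma(j_0)>K$.

The labels of $I$ occupy consecutive ranks $k_0,\dots,k_0+n-1$. We have $k_0\le K$, because $T$ contains an index greater than $j_0$. Every label ranked before $I$ has index less than $j_0$, so $k_0\le j_0$. Consequently $d:=c_{k_0}$ satisfies $d\ge1$ and $d\ge c_{j_0}$. Put

$$\omega:=\frac1n\sum_{i\in I\cap T}\big(c_{\sigma(i)}+w\big).$$

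If $n\le d$, then $\omega\ge d-(n-1)/2\ge d/2$. If $n>d$, then $\omega=\frac dn\big(\frac{d+1}2+w\big)\ge d/2$, because $n\le d+r\le d+w$.

For $i\in T$ we have $\theta_{[\sigma(i),K+1]}=c_{\sigma(i)}+w$. Thus Lemma 5, applied at $\xi'$ with $\zeta=\xi$, gives the first inequality in (11). For the second,

$$K\big(\Delta(\xi)-\Delta(\xi')\big)=\epsilon\Big[\frac1n\sum_{i\in I}(c_{\sigma(i)}-c_i)+c_{j_0}\Big]\le\epsilon(\omega+d)\le3\epsilon\omega .$$

This proves Claim 2.

**Completion of the proof.** Suppose $\Delta(\xi)>0$. We use both claims and the inequality $x'^2\ge x^2-2x(x-x')$. Passing from $\xi$ to $\xi'$ increases $H+\gamma K\Delta^2$ by at least

$$\epsilon\omega\big[(\rho-6\gamma)\Delta(\xi)-o(1)\big],$$

which is positive for small $\epsilon$. This contradicts maximality, so $\Delta(\xi)=0$.

Since $\eta\in\mathcal K$, maximality and (10) now give

$$R(s,\eta)\ge H(\xi)\ge H(\eta)+\gamma K\Delta(\eta)^2.$$

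If $\eta$ has zero entries, apply this inequality to $\eta^\epsilon=(1-\epsilon)\eta+\epsilon\mathbf 1/C$. Concavity gives $H(\eta^\epsilon)\ge(1-\epsilon)H(\eta)$, so the inequality passes to the limit $\epsilon\to0$.

Finally, let $\gamma\uparrow\rho/6=p(0)/(12\beta)$, take expectations, and apply Jensen's inequality. ∎

### C.3 The Generalization Bound (Proof of Cor. 2)

Objective (1) takes values in $[0,2]$. Order statistics are $1$-Lipschitz in the maximum norm, so the objective is $4L_\ell B$-Lipschitz in the parameter $v$.

The unit ball has a net of radius $1/(4L_\ell B\sqrt n)$ and size $N\le(1+8L_\ell B\sqrt n)^W$. Apply Hoeffding's inequality at each net point and take a union bound. With probability at least $1-\delta$, the empirical and expected surrogate risks then differ by at most

$$\frac2{\sqrt n}+\sqrt{\frac{2\log(2N/\delta)}n}$$

uniformly over $\mathcal F$. The surrogate risk of $\hat f$ exceeds the infimum over $\mathcal F$ by at most twice this amount. Thm. 4 with $w=1$ completes the proof. ∎
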